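# *SinDeR*: Diversified Ranking in Near-Linear Query Time for Every Non-negative Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A *diversified ranking* system answers many queries over one collection. In the generic formulation of He, Tong, Mei and Szymanski, the collection is an $n\times n$ similarity matrix and a query is an arbitrary non-negative relevance vector. Their algorithm GenDeR spends quadratic time on every query when the matrix is dense. We show that this cost needs to be paid only once if the similarity is a *kernel*, that is, entrywise non-negative and positive semidefinite. After $\tilde O(n^2)$ preprocessing, our algorithm ranks the whole collection in $\tilde O(n/\epsilon^2)$ time per query. For trade-off parameter $w\ge2$, with high probability every prefix of the ranking is a $(1-1/e-\epsilon)$-approximation. Nothing is assumed about the rank, geometry or smallest entry of the kernel. Items can be inserted and deleted in $\tilde O(n)$ amortized time. For fixed small $\epsilon$, the three time bounds are jointly optimal up to logarithmic factors. More generally, if the similarity satisfies the Cauchy–Schwarz inequality on non-negative vectors up to a factor $\kappa$, then $Q$ queries on a fixed collection take $\tilde O(n^2+Q\kappa n/\epsilon^2)$ expected time.

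## 1 Introduction

Search and recommendation systems should return items that are *relevant* to the user and *different* from each other. These two requirements change at different speeds. In a product catalog, for example, the similarity of two products is the same for every visitor. Relevance changes with each request, and may come from a learned model or a filter that is unrelated to the similarity.

He, Tong, Mei and Szymanski [12] gave a formulation that respects this separation. It accepts any non-negative relevance vector $r$ and any non-negative symmetric similarity matrix $S$. Their greedy algorithm GenDeR is a $(1-1/e)$-approximation when the trade-off parameter $w$ is at least 2. It begins by computing $Sr$, so on a dense matrix every query costs $\Theta(n^2)$, even if only one item is wanted. Known ways of avoiding this cost need sparsity, low rank or a specific geometric kernel [3, 4], and so give up much of the generality.

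In this paper, we ask whether $S$ can be indexed once so that *every* relevance vector is served in about the time needed to read it. We prove that this is possible for every non-negative positive semidefinite $S$, which we call a kernel. The ranking guarantees below are for $w\ge2$ and hold with high probability.

First, we build an index for any kernel in $\tilde O(n^2)$ time and $O(n^2)$ space. With it, each query takes $\tilde O(n/\epsilon^2)$ time and yields a ranking with ratio $1-1/e-\epsilon$ at all budgets at once (Theorem 3.3). To our knowledge, no $O(n^{2-c})$ query time with $c>0$ was known for general kernels. The index supports insertions and deletions in $\tilde O(n)$ amortized time. For kernels, this provides the on-line, dynamic extension left open in [12].

Second, suppose that kernel entries can be evaluated on demand and that budgets are at most $K\le\sqrt n$. Then a static index of size $\tilde O(n^{7/4}\sqrt K/\epsilon^2)$ gives the same query time for non-adaptive queries (Theorem 3.4).

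Finally, for similarities that are not kernels, we obtain expected amortized query time $\tilde O(\kappa n/\epsilon^2)$, where $\kappa$ measures the failure of Cauchy–Schwarz (Theorem 4.2). It is a constant for $(1+\mathrm{dist})^{-p}$, with fixed $p>0$, on *any* metric space.

The obstacle to sampling is that a query may concentrate on a sparse part of a dense matrix, so that nearly all samples are wasted. The key observation is that a kernel has no sparse parts once it is scaled to be doubly stochastic. The algorithm sorts the items by relevance divided by scaling factor, and lets the $i$-th item sample $\tilde O(n/i)$ neighbors.

Section 2 sets up the problem and proves lower bounds and the density property. Section 3 presents and analyzes the algorithm. Section 4 goes beyond kernels, Section 5 discusses related work, and Section 6 concludes.

## 2 The Problem Formulation

In this section, we fix the notation and define what the index must produce. We then show which costs are unavoidable and which property of kernels removes the others.

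### 2.1 Notation

The items are $V=[n]=\{1,\dots,n\}$, with $n\ge2$. The matrix $S$ is symmetric and non-negative. For a matrix $M$, let $M(X,Y)=\sum_{i\in X,j\in Y}M_{ij}$. For a vector $x$, let $x_X$ agree with $x$ on $X$ and vanish elsewhere. For $x\ge0$, put $|x|_S=\sqrt{x^\top Sx}$. The *Cauchy–Schwarz constant* $\kappa$ of $S$ is the least number $\kappa\ge1$ such that

$$x^\top Sy\le\kappa\,|x|_S\,|y|_S\qquad\text{for all }x,y\ge0.\tag{1}$$

Kernels have $\kappa=1$. We consider matrices with finite $\kappa$, which include all those with positive diagonal.

Real arithmetic, square roots and uniform random numbers have unit cost. The notation $\tilde O$ hides powers of $\log n$, and $\epsilon\in(0,1)$.

### 2.2 Objective Function

A query is a vector $r\ge0$. Put $A_{ij}=r_iS_{ij}r_j$. The problem of [12] is

$$\mathrm{OPT}_k=\max_{|T|=k}g(T),\qquad g(T)=w\,A(T,V)-A(T,T).\tag{2}$$

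Our algorithms assume $S_{ii}=1$, which loses nothing. If $S_{ii}=0$, then row $i$ vanishes by (1), and we may set $S_{ii}=1$ and $r_i=0$. We then replace $S_{ij}$ by $S_{ij}/\sqrt{S_{ii}S_{jj}}$ and $r_i$ by $r_i\sqrt{S_{ii}}$. These changes preserve $A$, inequality (1) and positive semidefiniteness. Afterwards $S_{ij}\le\kappa$.

Define

$$\Lambda_k=\max_{|T|=k}A(T,V),\qquad\theta_k=\Lambda_k/k.$$

These are the sum and the average of the $k$ largest row sums of $A$. Thus $\Lambda_k$ is non-decreasing and $\theta_k$ is non-increasing.

An *$\epsilon$-sketch* of the query is a symmetric non-negative matrix $\tilde A$ such that every non-empty $T$ satisfies

$$|\tilde A(T,V)-A(T,V)|\le\epsilon\Lambda_{|T|},\qquad|\tilde A(T,T)-A(T,T)|\le\epsilon\Lambda_{|T|}.\tag{3}$$

A sketch is itself an instance of (2), with similarity $\tilde A$ and all relevances equal to 1. Denote its objective by $\tilde g$.

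**Lemma 2.1. Sketches Preserve Approximation.** *Let $\tilde A$ be an $\epsilon$-sketch, $w>1$, $\gamma=\epsilon(w+1)/(w-1)$ and $\alpha\in[0,1]$. If $T$ is an $\alpha$-approximation for $\tilde g$ at budget $k$, then $g(T)\ge(\alpha-2\gamma)\mathrm{OPT}_k$.*

*Proof.* Since $A(T,T)\le A(T,V)$ for every $T$, we have $\mathrm{OPT}_k\ge(w-1)\Lambda_k$. So (3) gives $|\tilde g-g|\le\gamma\,\mathrm{OPT}_k$ on all sets of size $k$. Apply this to $T$ and to an optimal set. $\square$

### 2.3 The Hardness of Equation (2)

**Theorem 2.2. Unavoidable Costs.** *The following worst-case bounds hold even for kernels.*

> *(H1)* **time.** *Let $w\ge2$. An algorithm that finds an item of value at least $\mathrm{OPT}_1/2$ with probability $2/3$ reads $\Omega(n)$ entries of $r$. It reads $\Omega(n^2)$ entries of $S$ during preprocessing and the first query together.*
>
> *(H2)* **space.** *A data structure with no other access to $S$, which returns a $(1/100)$-sketch of each query with probability $2/3$, uses $\Omega(n^2)$ bits.*

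*Proof.* For the first part of (H1), take $S=I$ and let $r$ be a random standard basis vector.

For the second part, take $r=\mathbf 1$ and $S=I+e_ie_j^\top+e_je_i^\top$ for a random pair $i\ne j$. Items $i$ and $j$ have value $2w-1$ and the others have value $w-1$, so the answer must be $i$ or $j$. A deterministic algorithm that reads $t$ entries succeeds with probability at most $(t+n-1)/\binom n2$. Averaging over the random bits extends this to randomized algorithms.

Next, we prove (H2) for $n=2m$. By the Gilbert–Varshamov bound, there is a code in $\{0,1\}^m$ with $2^{\Omega(m)}$ words and distance at least $m/4$. Choose independent uniform codewords $b_1,\dots,b_m$. Let $S$ be the Gram matrix of $e_1,\dots,e_m,b_1/\sqrt m,\dots,b_m/\sqrt m$.

The $i$-th query gives relevance 1 to every $e_j$, relevance $\sqrt m$ to $b_i/\sqrt m$, and 0 to the other items. The row of $A$ belonging to $e_j$ sums to $1+b_{ij}$, and $A(V,V)=\|\mathbf1+b_i\|_2^2\le4m$. Apply (3) to the set of $e_j$ whose row sums are overestimated, and to the set whose row sums are underestimated. The total error is at most $8m/100<m/8$, so the sketch determines $b_i$. By Fano's inequality, the memory carries $\Omega(m)$ bits of information about each $b_i$. By independence, it carries $\Omega(m^2)$ bits in total. $\square$

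By (H1), an index with $o(n^2)$ query time needs $\Omega(n^2)$ construction time, and hence $\Omega(n)$ amortized time per insertion.

### 2.4 Local Density Property

For a positive vector $d$, put $P_{ij}=d_iS_{ij}d_j$. We call $d$ a *$\beta$-scaling* if it has two properties:

> *(P1)* **bounded rows.** Every row sum of $P$ is at most 1.
>
> *(P2)* **local density.** $P(X,X)\ge|X|^2/(\beta n)$ for every $X\subseteq V$.

Property (P1) lets us sample from the rows. Property (P2) says that, up to the factor $\beta$, every set is as dense as it would be in the uniform matrix with entries $1/n$.

**Theorem 2.3. Local Density of Kernels.** *If $S$ is a kernel and all row sums of $P$ lie in $[1/4,1]$, then $d$ is a 16-scaling.*

*Proof.* By (1) with $\kappa=1$,

$$|X|/4\le P(X,V)=d_X^\top Sd\le\sqrt{P(X,X)P(V,V)}\le\sqrt{n\,P(X,X)}.\qquad\square$$

## 3 The Ranking Algorithm

In this section, we present SinDeR (Sinkhorn-indexed Diversified Ranking) and analyze its accuracy and complexity.

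### 3.1 Algorithm Description

The index stores $S$ and $d$. For each row $i$, it also stores a balanced binary tree with leaves $S_{ij}d_j$ and subtree sums at the inner nodes. The root gives the row sum $\rho_i=d_i(Sd)_i$. When $\rho_i\le1$, a random descent implements an operation $\mathrm{Draw}(i)$ in $O(\log n)$ time. It returns $j$ with probability $P_{ij}$, and nothing with probability $1-\rho_i$. Changing one $d_j$, or adding or removing an item, takes $O(n\log n)$ time over all trees.

Alg. 1 keeps the row sums in $[1/4,1]$. The initial index is built by inserting the items one at a time. Alg. 2 answers a query.

---

**Algorithm 1** Updating the index of a kernel

1. To insert item $i$, set $d_i=1/n$, where $n$ is the new size. To delete it, remove its row and column.
2. **while** some $\rho_j\notin[1/4,1]$: multiply $d_j$ by $\sqrt2$ if $\rho_j<1/4$, and by $1/\sqrt2$ if $\rho_j>1$.

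---

**Algorithm 2** SinDeR

**Input:** The index, its parameter $\beta$, the query $r$, the weight $w$ and the accuracy $\epsilon$.

**Output:** A sketch and a ranking.

1. Compute $u_i=r_i/d_i$, and renumber the items so that $u_1\ge\dots\ge u_n$.
2. Set $L=56\epsilon^{-2}\ln(8n^4)$ and $N_i=\lceil L\beta n/i\rceil$.
3. Initialize the sparse matrix $\tilde A=\mathrm{diag}(r_1^2,\dots,r_n^2)$.
4. **for** each $i$, call $\mathrm{Draw}(i)$ independently $N_i$ times. Whenever it returns some $j>i$, add $u_iu_j/N_i$ to $\tilde A_{ij}$ and to $\tilde A_{ji}$.
5. Return $\tilde A$ and the order in which the greedy algorithm for $\tilde g$ selects the items.

---

### 3.2 Algorithm Analysis

**Lemma 3.1. Complexity of the Index.** *Start from the empty collection, and suppose the similarity is always a kernel on at most $n$ items. Then Alg. 1 takes $O(n\log^2n)$ amortized time per update.*

*Proof.* Consider the potential

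$$\Phi=d^\top Sd-\sum_i\ln d_i\ \ge\ \sum_i(d_i^2-\ln d_i)\ \ge\ 0.$$

Since $2(t-1)\le t^2-1$, multiplying $d_j$ by $t$ changes $\Phi$ by

$$(t^2-1)d_j^2+2(t-1)(\rho_j-d_j^2)-\ln t\ \le\ (t^2-1)\rho_j-\ln t.$$

In the two cases of Step 2, this is at most $\frac14-\frac12\ln2$ and $-\frac12+\frac12\ln2$, respectively. So each iteration lowers $\Phi$ by at least $0.09$.

Between updates we have $d_j^2\le\rho_j\le1$, so a deletion does not raise $\Phi$. Since also $S_{ij}\le1$, an insertion raises it by at most $2+\ln n$. Hence there are $O(\log n)$ iterations per update in the amortized sense, and each takes $O(n\log n)$ time. $\square$

The next lemma is the main step. The algorithm never learns the numbers $\Lambda_k$, yet its error is small on the scale of each of them.

**Lemma 3.2. Accuracy of the Sketch.** *Suppose that (P1) holds, and that (P2) holds for the prefixes $[1],\dots,[n]$ of the order in Step 1. Then $\tilde A$ is an $\epsilon$-sketch with probability at least $1-n^{-3}$.*

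*Proof.* We may assume $r\ne0$. The diagonal of $\tilde A$ is exact, and $\mathbb E\tilde A_{ij}=u_iu_jP_{ij}=A_{ij}$ for $i<j$.

*Size of one increment.* For every $m$,

$$\Lambda_m\ge A([m],[m])\ge u_m^2P([m],[m])\ge\frac{u_m^2m^2}{\beta n},\qquad\text{so}\qquad u_m\le\frac{\sqrt{\beta n\Lambda_m}}{m}.\tag{4}$$

For $i<j$ we have $\Lambda_i\le\Lambda_j$. Therefore

$$\frac{u_iu_j}{N_i}\le\frac{\beta n\Lambda_j}{ij}\cdot\frac{i}{L\beta n}=\frac{\theta_j}{L}.\tag{5}$$

*Concentration.* Put $\eta=\epsilon/2$ and $\ell_0=\ln(8n^4)$, so that $L=14\ell_0/\eta^2$. Let $Y$ be a sum of independent variables in $[0,b]$, with mean $\mu$. Convexity gives

$$\mathbb Ee^{\pm\eta(Y-\mu)/b}\le e^{(e^{\pm\eta}-1\mp\eta)\mu/b}\le e^{\eta^2\mu/b}.$$

By Markov's inequality, for every $\ell>0$,

$$\Pr\big[\,|Y-\mu|>\eta\mu+b\ell/\eta\,\big]\le2e^{-\ell}.\tag{6}$$

Apart from diagonal terms, $\tilde A(T,V)$ and $\tilde A(T,T)$ both have the form $\sum_{i<j}c_{ij}\tilde A_{ij}$. The coefficients are $c_{ij}=\mathbf1_T(i)+\mathbf1_T(j)$ and $c_{ij}=2\,\mathbf1_T(i)\mathbf1_T(j)$, respectively. For either choice and a set $J$ of columns, put

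$$Y_J=\sum_{j\in J}\sum_{i<j}c_{ij}\tilde A_{ij},\qquad\mu_J=\mathbb EY_J.$$

By (5), $Y_J$ is a sum of independent contributions, one per draw, each in $[0,2\max_{j\in J}\theta_j/L]$. We use two kinds of sets $J$.

*Early columns.* For a power of two $m<n$, let $J=\{j\in V:m<j\le2m\}$. Here the increments can be large, but $Y_J$ depends on $T$ only through $T\cap[2m]$, which has at most $4^m$ values. Apply (6) with $\ell=2m+\ell_0$. Except with probability $2e^{-\ell_0}$, every $T$ satisfies

$$|Y_J-\mu_J|\le\eta\mu_J+\frac{2\Lambda_m}{L\eta}\Big(2+\frac{\ell_0}{m}\Big).\tag{7}$$

*Late columns.* For a budget $k$, let $k'$ be the least power of two with $k'\ge k$, and let $J=\{j\in V:j>k'\}$. The contributions are at most $2\theta_k/L$, and there are at most $n^k$ sets of size $k$. Apply (6) with $\ell=k\ln n+\ell_0\le2k\ell_0$. Except with probability $2e^{-\ell_0}$, every $T$ of size $k$ satisfies

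$$|Y_J-\mu_J|\le\eta\mu_J+\frac{4\ell_0\Lambda_k}{L\eta}.\tag{8}$$

*Summation.* Over all $m$, all $k$ and both choices of coefficients, the failure probability is at most $8ne^{-\ell_0}=n^{-3}$. Suppose nothing fails, and let $|T|=k$. The early sets with $m<k$ and the late set for $k$ partition $\{2,\dots,n\}$. Their means add up to at most $A(T,V)\le\Lambda_k$.

For these early sets we have $\Lambda_m\le\Lambda_k$ and

$$\sum_m(2+\ell_0/m)\le2\log_2(2n)+2\ell_0\le5\ell_0.$$

Adding (7) and (8) bounds the total error by $\eta\Lambda_k+14\ell_0\Lambda_k/(L\eta)=\epsilon\Lambda_k$. $\square$

**Theorem 3.3. Near-Optimality and Complexity of SinDeR.** *Every kernel has a deterministic index of $O(n^2)$ words that is built in $O(n^2\log^2n)$ time. Insertions and deletions that keep the matrix a kernel on at most $n$ items take $O(n\log^2n)$ amortized time.*

*Given any $r\ge0$, $w\ge2$ and $\epsilon$ on the current $n$ items, SinDeR runs in $O(\epsilon^{-2}n\log^3n)$ time. With probability at least $1-n^{-3}$, it returns an $\epsilon$-sketch with $O(\epsilon^{-2}n\log^2n)$ non-zero entries, and a ranking whose prefixes $T_k$ satisfy*

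$$g(T_k)\ge(1-1/e-\epsilon)\,\mathrm{OPT}_k\qquad\text{for all }k=1,\dots,n.$$

*Queries and updates may depend on earlier answers.*

*Proof.* By Lemma 3.1 and Theorem 2.3, Alg. 1 maintains a 16-scaling within the stated bounds. Run Alg. 2 with $\beta=16$ and accuracy $\epsilon/6$. Each query uses fresh randomness, so Lemma 3.2 applies whatever happened earlier.

For $w\ge2$, the objective (2) of any symmetric non-negative matrix is monotone and submodular [12, Theorem 2.2]. It vanishes on the empty set. Each greedy prefix is therefore a $(1-1/e)$-approximation for $\tilde g$ [18]. Lemma 2.1, with $\gamma\le\epsilon/2$, gives the ratio.

There are $\sum_iN_i\le n+L\beta n(1+\ln n)$ draws, each taking $O(\log n)$ time. In Step 5, we keep the marginal gains in a heap. Selecting $i$ lowers the gain of $j$ by $2\tilde A_{ij}$, so each non-zero entry causes at most one heap update. $\square$

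By Lemma 2.1, Step 5 can be replaced by any other approximation algorithm for (2). For every fixed $w>1$, its ratio is preserved up to $O(\epsilon)$.

For short lists, the quadratic memory can also be avoided.

**Theorem 3.4. A Compact Index.** *Suppose that entries of the kernel can be evaluated on demand in unit time, and let $1\le K\le\sqrt n$ be an integer. There is a randomized static index of $O(\epsilon^{-2}n^{7/4}\sqrt K\log n)$ words, built within that space in $\tilde O(n^2/\epsilon^2)$ time, with the following property. For each query chosen independently of its random bits, the query time, success probability and ranking guarantee of Theorem 3.3 hold for all $k\le K$.*

*Proof.* Run Alg. 1 while maintaining only $d$ and $Sd$, which takes $O(n)$ space. Use accuracy $\epsilon/6$ as before. Let $\beta=16$, $h=\lceil\sqrt n\rceil$ and $s=\lceil L\beta n\sqrt{K/h}\rceil$. Going through the rows one at a time, store the outcomes of $s$ independent calls to $\mathrm{Draw}(i)$ for each $i$. This meets the space and preprocessing bounds.

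At query time, sort as in Step 1 and compute $A$ exactly on $[h]\times[h]$, in $O(n)$ time. In Step 4, replace $N_i$ by $\min(N_i,s)$, use the stored draws, and keep only outcomes $j>\max(i,h)$. The estimate is still unbiased.

If $N_i\le s$, an increment is at most $\theta_j/L\le\theta_K/L$ by (5). Otherwise, we use (4) with $\Lambda_1\le K\theta_K$ and $\Lambda_h\le h\theta_K$ to get

$$\frac{u_iu_j}{s}\le\frac{u_1u_h}{s}\le\frac{\beta n\sqrt{\Lambda_1\Lambda_h}}{hs}\le\frac{\theta_K}{L}.$$

So for every $k\le K$, the argument for (8) applies to $J=\{j:j>h\}$. This gives (3) for $|T|\le K$, which is all that the first $K$ prefixes require. $\square$

## 4 Results Beyond Kernels

In this section, we replace positive semidefiniteness by the constant $\kappa$ of Equation (1).

### 4.1 Similarities with Small $\kappa$

**Lemma 4.1.** *Let $C\ge1$. We have $\kappa\le C$ in each of the following cases:*

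> *(a) Some kernel $S'$ satisfies $S\le S'\le CS$ entrywise.*
>
> *(b) $S_{ij}=f(\mathrm{dist}(i,j))$ for an arbitrary metric, where $f\ge0$ is non-increasing and $f(t)\le Cf(2t)$ for all $t$.*

*Proof.* In case (a), $x^\top Sy\le x^\top S'y\le|x|_{S'}|y|_{S'}\le C|x|_S|y|_S$.

In case (b), we may assume $x,y>0$ by continuity. For $\tau>0$, let $B$ and $B'$ be the 0/1 matrices that indicate $S_{ij}>\tau$ and $S_{ij}>\tau/C$. By the triangle inequality, $B_{ij}=B_{jl}=1$ implies $B'_{il}=1$. Thus $B_{ij}=1$ implies $(Bx)_j\le(B'x)_i$ and $(By)_i\le(B'y)_j$. By Cauchy–Schwarz,

$$(x^\top By)^2\le\Big(\sum_{B_{ij}=1}x_iy_j\frac{(Bx)_j}{(By)_i}\Big)\Big(\sum_{B_{ij}=1}x_iy_j\frac{(By)_i}{(Bx)_j}\Big)\le(x^\top B'x)(y^\top B'y).$$

Take square roots, integrate over $\tau$, and apply Cauchy–Schwarz again. The claim follows from $\int_0^\infty B\,d\tau=S$ and $\int_0^\infty B'\,d\tau=CS$. $\square$

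For example, $(1+\mathrm{dist})^{-p}$ with $p>0$ has $\kappa\le2^p$ for edit distance, earth mover's distance and shortest-path distance in any connected undirected network.

### 4.2 A Self-Adjusting Index

For general $S$, the proof of Theorem 2.3 gives only $\beta=16\kappa^2$. To make the dependence linear, we let the queries correct the scaling.

**Theorem 4.2. Complexity for General Similarities.** *Let $S$ be a fixed similarity matrix with finite $\kappa$, which need not be known. Any $Q$ adaptively chosen queries with $w\ge2$ can be answered on-line in expected total time $\tilde O(n^2+Q\kappa n/\epsilon^2)$, including preprocessing. With probability at least $1-2n^{-3}$, each answer is an $\epsilon$-sketch and a ranking with ratio $1-1/e-\epsilon$ at every budget.*

*Proof.* If some $S_{ij}>n$, then $\kappa>n$, and we use $A$ itself in $O(n^2)$ time per query. Otherwise we work in phases with $\beta=1,2,4,\dots$, and switch to using $A$ itself once $\beta\ge n$.

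*The index.* Put $\sigma=\sqrt{\beta n}$ and $\lambda=13\ln n$. A phase maintains a vector $x$, initially $\mathbf1/n$, together with $z=Sx$. Let $d_i$ be the largest integer power of two that is at most $\min(x_i,1/z_i)$, and keep the trees of Section 3.1 for this $d$. Property (P1) always holds, because $d_i(Sd)_i\le d_iz_i\le1$.

Call $X$ *sparse* if it violates (P2), that is, if $|d_X|_S<|X|/\sigma$. To *repair* a sparse set, we replace $x$ by $x+d_X$ and update $z$ and $d$. Let $M$ be the total size of the sets repaired in the current phase. The phase ends as soon as $M>\lambda n$.

*The last phase.* The vector $x$ is the sum of the pieces $e_i/n$ and the pieces $d_X$ added by repairs. Since $\sigma\le n$, their lengths $|\cdot|_S$ add up to at most $(n+M)/\sigma$. Each coordinate of a piece is at most its length, and $M\le(\lambda+1)n$ at all times. Hence

$$1/n\le x_i\le(\lambda+2)\sqrt n.\tag{9}$$

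We claim that a phase with $4\kappa(\lambda+1)\le\beta<n$ never ends. Just before a repair of $X$, we have $M\le\lambda n$. Applying (1) to each piece gives

$$\sum_{i\in X}d_iz_i=d_X^\top Sx\le\kappa\,\frac{|X|}{\sigma}\cdot\frac{(\lambda+1)n}{\sigma}\le\frac{|X|}{4}.$$

An item with $1/z_i\le x_i$ has $d_iz_i>1/2$, so at most half of $X$ is of this kind. Every other item of $X$ has $d_i>x_i/2$, and the repair multiplies its $x_i$ by more than $3/2$. By (9) and $\lambda+2\le n$, after the repair we have

$$(3/2)^{M/2}\le\prod_i(nx_i)\le n^{5n/2}.$$

This gives $M<13n\ln n$ and proves the claim. Consequently $\beta=O(\kappa\log n)$ throughout. In particular, if we switch to $A$ itself, then $n^2=O(\kappa n\log n)$.

*Answering a query.* An *attempt* sorts the items by $r_i/d_i$ and examines the prefixes $[m]$ for $m=1,2,4,\ldots\le n$, in this order, as follows.

1. If $m>\sigma$, put $p_0=m/(\beta n)$ and run $\lceil C\ln n/p_0\rceil$ trials, where $C$ is a large constant. A trial picks a uniform $i\in[m]$ and succeeds if $\mathrm{Draw}(i)\in[m]$. If the success frequency is at least $p_0/2$, skip to the next $m$.
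2. Compute $P([m],[m])$ exactly in $O(m^2)$ time. If $[m]$ is sparse, repair it, change phase if necessary, and start a new attempt.

When an attempt finishes without a repair, we run Alg. 2 with parameter $16\beta$ and accuracy $\epsilon/6$.

*Accuracy.* A trial succeeds with probability $p=P([m],[m])/m$. Say that the test *errs* if it skips although $p<p_0/4$, or does not skip although $p\ge p_0$. By Chernoff's bound, this has probability at most $n^{-C/12}$, conditionally on the past. There are $O(\log n)$ phases with $O(n\log n)$ repairs each, so a query runs $O(n\log^3n)$ tests. For large $C$, with probability at least $1-n^{-3}$ none of them errs.

In that case, the final attempt has $P([m],[m])\ge m^2/(4\beta n)$ for every power of two $m\le n$. It follows that $P([m],[m])\ge m^2/(16\beta n)$ for all $m\le n$. Lemma 3.2 applies, and the ranking guarantee follows as in Theorem 3.3.

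*Time.* The final attempt takes $\tilde O(\beta n)$ time if no test errs, and $\tilde O(n^2)$ time in any case. Together with Alg. 2, this is $\tilde O(\kappa n/\epsilon^2)$ expected time per query.

Any attempt runs $O(\sigma\log n)=O(n\log n)$ trials. So an attempt that ends by repairing $[m]$ takes $\tilde O(nm)$ time, including the update of $z$ but not of the trees. These costs add up to $\tilde O(n^2)$ per phase.

Within a phase, $x_i$ and $z_i$ only increase and stay in $[1/n,n^{O(1)}]$. Thus each $d_i$ changes $O(\log n)$ times, and the trees also cost $\tilde O(n^2)$ per phase. Summing over the $O(\log n)$ phases completes the proof. $\square$

### 4.3 The Role of $\kappa$

The constant $\kappa$ characterizes the similarities that admit good scalings. Consider all matrices obtained from $S$ by deleting items and making identical copies of items. Let $\beta^*$ be the infimum of the $\beta$ for which each of them has a $\beta$-scaling.

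**Theorem 4.3. Characterization of Scalability.** *For every $S$ with unit diagonal, $\kappa/54\le\beta^*\le4\kappa$.*

*Proof.* We first prove the upper bound. Deleting and copying do not increase $\kappa$, so it suffices to scale $S$. Let $x$ maximize $\sum_i\ln x_i$ over the convex hull of the compact set $\{y\ge0:|y|_S\le1\}$. For all $y\ge0$, first-order optimality gives $\sum_iy_i/x_i\le n|y|_S$, and (1) gives $y^\top Sx\le\kappa|y|_S$. Set

$$c=\sqrt{n/\kappa},\qquad d_i=\min\Big(cx_i,\ \frac1{c(Sx)_i}\Big).$$

Then (P1) holds, and $\sum_iy_i/d_i\le(n/c+c\kappa)|y|_S=2\sqrt{\kappa n}\,|y|_S$. Taking $y=d_X$ gives (P2) with $\beta=4\kappa$.

Next, we prove the lower bound. Take $x,y\ge0$ with $x^\top Sy=1$. Then $\pi_{ij}=x_iS_{ij}y_j$ is a probability distribution, with marginals $p$ and $p'$. For a large integer $N$, make $n_i=\lceil Np_i\rceil$ *left* copies of each $i$ and $n'_j=\lceil Np'_j\rceil$ *right* copies of each $j$. There are $\nu=2N+O(n)$ copies in total. Let $d$ be a $\beta$-scaling of this matrix.

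Put $\xi_a=d_an_i/x_i$ for a left copy $a$ of $i$, and $\zeta_b=d_bn'_j/y_j$ for a right copy $b$ of $j$. Choose $(i,j)$ from $\pi$, and then uniform left and right copies $a,b$ of them. By (P1),

$$\mathbb E[\xi_a\zeta_b]=P(\text{left},\text{right})\le\nu/2.$$

The set $X$ of left copies with $\xi_a\le t$ has $P(X,X)\le t^2|x|_S^2$. By (P2), $|X|\le t|x|_S\sqrt{\beta\nu}$. Each copy is chosen with probability at most $1/N$. Hence $\xi_a>N/(3|x|_S\sqrt{\beta\nu})$ with probability at least $2/3$, and the same holds for $\zeta_b$ with $y$ in place of $x$. Both events occur with probability at least $1/3$, so

$$\frac\nu2\ge\frac{N^2}{27\beta\nu\,|x|_S|y|_S}.$$

Letting $N\to\infty$ gives $\beta^*\ge1/(54|x|_S|y|_S)$. The supremum of the right side over $x$ and $y$ is $\kappa/54$. $\square$

## 5 Related Work

Balancing relevance against pairwise similarity goes back to Carbonell and Goldstein [8]. Our objective and the greedy analysis are those of He et al. [12]. Indexes for diverse nearest neighbor search [2, 10] achieve fast queries when relevance is the distance to a query point, whereas our relevance vector is arbitrary. Solving a submodular problem on a sparse surrogate was studied by Lindgren et al. [15] for facility location and by Bateni et al. [5] for coverage. Sampling and reweighting edges is a classical method [6]. These works sparsify one given instance. Here, one index serves all reweightings $r_iS_{ij}r_j$, without forming any of them.

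The closest algorithmic work concerns fast kernel matrix algebra. Building on density estimation [9], Backurs et al. [3] multiply a Gaussian kernel matrix by a non-negative vector in $n^{1.173+o(1)}$ time, times the dimension, for fixed relative $\ell_2$ error. Bakshi et al. [4] sparsify kernel graphs, given a density estimation structure and a lower bound on the entries. These methods avoid quadratic preprocessing, which (H1) rules out for general kernels. Positive semidefiniteness alone has been used for sublinear-time low-rank approximation [17] and length-squared sampling [7]. It is also used in [3, Lemma 5] to show that no row carries too much of a kernel's mass, and Theorem 2.3 applies the same principle after scaling.

For an unrestricted similarity, our problem contains the task of deciding whether a queried induced subgraph has an edge. This is a form of online vector-matrix-vector multiplication [13]. We take from Larsen and Williams [14] the idea of charging expensive sparse queries to progress in the data structure.

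Doubly stochastic scaling is classical [19], including its symmetric, variational form [16]. Correcting one row at a time, with a potential argument, follows Altschuler et al. [1]. The product maximization in Theorem 4.3 is the device behind entropy splitting [11].

*Remarks.* Our results are theoretical, and we report no experiments. Non-zero adjacency matrices with zero diagonal have infinite $\kappa$ and are not covered, although GenDeR is already fast when they are sparse. The space bound (H2) concerns sketches for all budgets, and not the ranking alone. Theorem 4.3 limits indexes based on one $\beta$-scaling, and is not a lower bound for all data structures.

## 6 Conclusion

For every non-negative kernel, the quadratic cost of generic diversified ranking can be moved from the query to the preprocessing. One approximately doubly stochastic scaling, maintained under insertions and deletions, reduces any relevance vector to a sparse instance in near-linear time. Beyond kernels, the amortized overhead is at most linear in the Cauchy–Schwarz constant, up to logarithmic factors. It remains open how small an index can be while still answering short-list queries in near-linear time.
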